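# Adding an Argument to an Abstract Argumentation Framework: The Possible Outcomes and Their Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayrol, Dupin de Saint-Cyr and Lagasquie-Schiex defined twelve properties describing how one new argument affects the extensions of a finite argumentation framework. They gave conditions for these properties, most of them only necessary or only sufficient. We determine all the possible effects of such an addition under the grounded and preferred semantics. The main result gives three conditions on two families of sets which hold exactly when the families are the preferred extensions of some framework before and after the addition of one argument. For explicitly listed families, the conditions can be tested in polynomial time. If up to $k$ arguments may be added, the same question is NP-complete for every fixed $k\ge 2$. We also give a necessary and sufficient condition for each of the twelve properties under both semantics. Under the preferred semantics, we obtain the exact complexity of eleven of them, and of the twelfth when some old argument remains unattacked.

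## 1. Introduction

Abstract argumentation (Dung, 1995) is a common model for defeasible reasoning and for debates between agents. It describes a debate by a directed graph of arguments and attacks. A semantics then selects the extensions, which are the sets of arguments that can be upheld together. Since a debate proceeds by putting forward further arguments, one needs to know how the extensions react when the graph grows (see Doutre & Mailly, 2018, for a survey).

Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2010) studied the basic step, in which one argument is added to a finite framework together with its interactions. They defined seven structural and five status-based properties of this change. Their main results, collected in their Tables 4 and 5, are conditions for these properties under the grounded and preferred semantics. Two entries, both for the grounded semantics, are equivalences. The others are stated as only necessary or only sufficient. Later work has added many conditions (Bisquert et al., 2013; Dupin de Saint-Cyr et al., 2016; Baumann & Ulbricht, 2021). A list of conditions, however, leaves open whether further laws tie the new extensions to the old ones.

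We answer this question for finite frameworks and obtain the following results.

- We characterize the pairs (old extensions, new extensions) that can arise from adding one argument, under the grounded semantics (Corollary 1) and the preferred semantics (Proposition 6, the main result). For the preferred semantics we also treat the case where the attacks between the new argument and the arguments of these extensions are prescribed (Proposition 5).
- Under the preferred semantics, recognizing the possible pairs takes polynomial time for one added argument and for an unrestricted number. It is NP-complete for every fixed bound $k\ge2$ (Proposition 7).
- For a given addition, we give an exact condition for each of the twelve properties under both semantics (Proposition 8). Under the preferred semantics we prove that each property is complete for a complexity class, with one restriction in the case of decisive changes (Proposition 9).

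Section 2 fixes the basic notions, and Section 3 presents the change operation and its properties. The results are stated in Section 4 and compared with the literature in Section 5. Appendix A contains the proofs and two lemmas.

The main result also generalizes the description of the possible sets of preferred extensions of a single framework by Dunne, Dvořák, Linsbichler, and Woltran (2015). Their theorem is the case in which the old and new extensions coincide.

## 2. Basic Concepts in Argumentation Frameworks

All frameworks, sets of arguments and families of such sets are finite. A set *meets* another if they intersect, and *misses* it otherwise.

**Definition 1 (Argumentation framework)** *A framework is a pair $\mathcal G=\langle\mathbf A,\mathbf R\rangle$ with $\mathbf R\subseteq\mathbf A\times\mathbf A$. An argument $x$ attacks $y$ if $(x,y)\in\mathbf R$. A set attacks an argument, or is attacked by it, if this holds for one of its elements. We write $\mathcal G-X$ for the restriction of $\mathcal G$ to $\mathbf A\setminus X$.*

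**Definition 2 (Semantics)** *A set $X\subseteq\mathbf A$ is conflict-free if it attacks none of its elements. It defends $y$ if it attacks every attacker of $y$. The characteristic function $\mathcal F$ maps $X$ to the set of arguments that it defends. A conflict-free set with $X\subseteq\mathcal F(X)$ is admissible. The preferred extensions are the maximal admissible sets. The grounded extension is the least fixed point of $\mathcal F$.*

The following standard facts will be used throughout.

**Proposition 1** (see Dung, 1995)

1. *Every admissible set is included in a preferred extension.*
2. *A conflict-free union of admissible sets is admissible. Hence, if $X$ is admissible, $S$ is preferred and $X\cup S$ is conflict-free, then $X\subseteq S$.*
3. *The grounded extension is conflict-free and is included in every $X$ with $\mathcal F(X)\subseteq X$.*

By item 2, every conflict-free set has a largest admissible subset. It is found in polynomial time by repeatedly deleting undefended elements.

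For a single framework, the possible sets of preferred extensions are known.

**Proposition 2** (Dunne et al., 2015) *A non-empty family is the set of preferred extensions of some framework iff the union of any two distinct members contains two arguments that lie in no common member.*

Besides the classes $\Sigma_k^p$ and $\Pi_k^p$, we use the following ones. Completeness always refers to polynomial-time many-one reductions.

- $\mathrm C_1\wedge\mathrm C_2$ consists of the intersections of a language in $\mathrm C_1$ with a language in $\mathrm C_2$. In particular $\mathrm{DP}=\mathrm{NP}\wedge\mathrm{coNP}$. Deciding whether a CNF formula $\varphi$ is satisfiable and another one $\psi$ is unsatisfiable is DP-complete.
- $\Theta_{k+1}^p$ is polynomial time with one round of parallel queries to a $\Sigma_k^p$ oracle (see Wagner, 1990).
- $\#\mathrm P^{\mathrm{NP}}$ consists of the functions counting the accepting paths of a nondeterministic polynomial-time machine with an NP oracle. It is closed under sums and products.
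- $\mathrm{PP}^{\mathrm{NP}}$ and $\mathrm C_=\mathrm P^{\mathrm{NP}}$ consist of the languages $\{w:f(w)>g(w)\}$ and $\{w:f(w)=g(w)\}$, respectively, with $f,g\in\#\mathrm P^{\mathrm{NP}}$ (see Fenner, Fortnow, & Kurtz, 1994).

## 3. Change in Argumentation

The operation and the properties of this section are due to Cayrol et al. (2010).

### 3.1 Definition

**Definition 3 (Addition of an argument)** *Let $\mathcal G=\langle\mathbf A,\mathbf R\rangle$ and $Z\notin\mathbf A$. Let $Z^+,Z^-\subseteq\mathbf A$ be not both empty. The addition of $Z$ produces the framework $\mathcal G'$ on $\mathbf A\cup\{Z\}$ whose attacks are those of $\mathbf R$, those from $Z$ to each element of $Z^+$, and those from each element of $Z^-$ to $Z$.*

The elements of $\mathbf A$ are the *old* arguments. For a given semantics, $\mathbf E$ and $\mathbf E'$ denote the sets of extensions of $\mathcal G$ and $\mathcal G'$. We call $(\mathbf E,\mathbf E')$ the *outcome* of the change, and put $n=|\mathbf E|$ and $p=|\mathbf E'|$. Under the two semantics considered here, $n,p\ge1$.

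### 3.2 Structural Properties

Empty extensions are treated as in Table 2 of Cayrol et al. (2010).

**Definition 4 (Structural properties)** *The change is*

- decisive *if $n\ge2$ or $\mathbf E=\{\emptyset\}$, and moreover $p=1$ and $\mathbf E'\ne\{\emptyset\}$;*
- restrictive *if $n>p\ge2$;*
- questioning *if $p>n$;*
- destructive *if $\mathbf E\ne\{\emptyset\}$ and $\mathbf E'=\{\emptyset\}$;*
- expansive *if $\mathbf E\ne\{\emptyset\}$, $n=p$, and every member of $\mathbf E'$ strictly includes a member of $\mathbf E$;*
- conservative *if $\mathbf E=\mathbf E'$;*
- altering *if $\mathbf E'\ne\{\emptyset\}$, $n=p$, and some member of $\mathbf E$ is included in no member of $\mathbf E'$.*

### 3.3 Status-Based Properties

An argument is *credulously accepted* if it lies in some extension, and *skeptically accepted* if it lies in all of them.

**Definition 5 (Status-based properties)** *The change satisfies*

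- Monotony *if every member of $\mathbf E$ is included in a member of $\mathbf E'$;*
- Credulous Monotony *if $\bigcup\mathbf E\subseteq\bigcup\mathbf E'$;*
- Skeptical Monotony *if $\bigcap\mathbf E\subseteq\bigcap\mathbf E'$;*
- Partial Monotony for $x$ *if $x\in\bigcup\mathbf E$ implies $x\in\bigcup\mathbf E'$;*
- Priority to Recency *if $Z\in\bigcap\mathbf E'$.*

## 4. Characterizing the Outcomes of Argument Addition

For each semantics, we first describe the new extensions for a given addition, and then determine which outcomes are possible.

### 4.1 Argument Addition under the Grounded Semantics

Write $\mathbf E=\{\mathcal E\}$ and $\mathbf E'=\{\mathcal E'\}$, and let $\mathcal E_0$ be the grounded extension of $\mathcal G-Z^+$. The *grounded core* $\mathcal C$ is the least fixed point of the map $X\mapsto\mathcal F(X)\setminus Z^+$. It consists of the arguments that can be established in $\mathcal G$ without using a target of $Z$.

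The grounded core determines which of three forms the new extension takes.

**Proposition 3** *We have $\mathcal C\subseteq\mathcal E\cap\mathcal E'$, and exactly one of the following cases occurs.*

1. *$\mathcal C$ attacks $Z$. Then $\mathcal E'=\mathcal E$.*
2. *$\mathcal C$ defends $Z$. Then $\mathcal E'=\mathcal E_0\cup\{Z\}$.*
3. *$\mathcal C$ neither attacks nor defends $Z$. Then $\mathcal E'=\mathcal C$.*

**Example 1** Let $\mathcal G$ be $A\to B\to D$, with $Z^+=\{A\}$ and $Z^-=\{D\}$. The old extension $\{A,D\}$ attacks $Z$. However, $\mathcal C=\emptyset$, so case 3 applies and $\mathcal E'=\emptyset$.

The possible outcomes follow.

**Corollary 1** *Let $\mathcal E$ and $\mathcal E'$ be sets with $Z\notin\mathcal E$. Under the grounded semantics, some addition of $Z$ to some framework has outcome $(\{\mathcal E\},\{\mathcal E'\})$ iff $Z\in\mathcal E'$ or $\mathcal E'\subseteq\mathcal E$.*

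### 4.2 Argument Addition under the Preferred Semantics

The *core* of $S\in\mathbf E$ is the largest subset of $S\setminus Z^+$ that is admissible in $\mathcal G$. We use four families.

- $\mathbf H$ consists of the members of $\mathbf E$ that attack $Z$.
- $\mathbf D$ consists of the members of $\mathbf E$ that are attacked by $Z$ and do not attack $Z$.
- $\mathbf W$ consists of the sets $X\cup\{Z\}$, where $X$ is a preferred extension of $\mathcal G-Z^+$ that attacks every element of $Z^-\setminus Z^+$.
- $\mathbf L$ consists of the maximal sets among the cores that are included in no member of $\mathbf H\cup\mathbf W$.

**Proposition 4** *Under the preferred semantics, $\mathbf E'$ is the disjoint union of $\mathbf H$, $\mathbf W$ and $\mathbf L$. The members of $\mathbf E'$ that attack $Z$ form $\mathbf H$, and those that contain $Z$ form $\mathbf W$.*

**Example 2** Let $\mathcal G$ consist of $A\leftrightarrow B$ and an isolated argument $C$, with $Z^+=\{C\}$ and $Z^-=\{A\}$. Then $\mathbf H=\{\{A,C\}\}$, $\mathbf D=\{\{B,C\}\}$, $\mathbf W=\{\{B,Z\}\}$ and $\mathbf L=\emptyset$.

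We now start from two families and ask whether they form an outcome. The next definition refers to no framework.

**Definition 6 (Candidate, compatibility, absorption)** *A candidate is a pair $(\mathbf E,\mathbf E')$ of non-empty families such that $Z$ lies in no member of $\mathbf E$. Let $V$ be the set of arguments other than $Z$ that lie in a member of $\mathbf E\cup\mathbf E'$. Two arguments occur together if they lie in a common member of $\mathbf E\cup\mathbf E'$. Let $Q\subseteq V$ and $X\subseteq V\cup\{Z\}$.*

- *$X$ is $Q$-compatible if any two elements of $X\setminus\{Z\}$ occur together and, when $Z\in X$, the set $X$ misses $Q$.*
- *$X$ is $Q$-absorbed by a family if it is included in at least one member, and also in every member $Y$ for which $X\cup Y$ is $Q$-compatible.*

The set $Q$ stands for the arguments in conflict with $Z$. We begin with the case where these conflicts are prescribed.

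**Proposition 5** *Let $(\mathbf E,\mathbf E')$ be a candidate, let $P,N\subseteq V$, and put $Q=P\cup N$. Under the preferred semantics, the candidate is the outcome of an addition of $Z$ to some framework with $Z^+\cap V=P$ and $Z^-\cap V=N$ iff the following conditions hold.*

- **(I1)** *No union of two distinct members of $\mathbf E$, or of two distinct members of $\mathbf E'$, is $Q$-compatible.*
- **(I2)** *Every $T\in\mathbf E'$ with $Z\notin T$ is $Q$-absorbed by $\mathbf E$.*
- **(I3)** *Every $S\in\mathbf E$ that meets $N$ or misses $P$ is $Q$-absorbed by $\mathbf E'$.*
- **(I4)** *Every $T\in\mathbf E'$ that meets $P$ also meets $N$.*
- **(I5)** *If $Z\in T\in\mathbf E'$, then $T$ misses $Q$, and for each $y\in N\setminus P$ some element of $T\setminus\{Z\}$ does not occur together with $y$.*

There are exponentially many choices of $P$ and $N$. The main result shows that one particular choice succeeds whenever any choice does.

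**Proposition 6 (Main result)** *Let $(\mathbf E,\mathbf E')$ be a candidate. Let $\Delta$ be the union of the sets that belong to exactly one of $\mathbf E$ and $\mathbf E'$, and put*

$$Q^*=V\setminus\bigcup\{T\in\mathbf E':T\subseteq\Delta\}.$$

*Under the preferred semantics, the candidate is the outcome of an addition of $Z$ to some framework iff the following conditions hold.*

- **(C1)** *No union of two distinct members of $\mathbf E$, or of two distinct members of $\mathbf E'$, is $Q^*$-compatible.*
- **(C2)** *Every $T\in\mathbf E'$ with $Z\notin T$ is $Q^*$-absorbed by $\mathbf E$.*
- **(C3)** *Every $S\in\mathbf E$ that misses $Q^*$ is $Q^*$-absorbed by $\mathbf E'$.*

*The framework can be chosen without self-attacks. For explicitly listed families, the conditions can be tested in polynomial time.*

Thus a statement about $\mathbf E$, $\mathbf E'$ and $Z$ holds for all additions iff it follows from (C1)–(C3). This covers every possible connection between the twelve properties. When $\mathbf E=\mathbf E'$, condition (C1) implies the other two, and we recover Proposition 2.

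**Example 3** Each of the following candidates violates exactly one condition, so none of the conditions is redundant. Each of the six families, taken alone, is a set of preferred extensions.

1. Let $\mathbf E=\{\{A,B\}\}$ and $\mathbf E'=\{\{A\},\{Z\}\}$. Then $Q^*=\{B\}$ and (C1) fails.
2. Let $\mathbf E=\{\{A\}\}$ and $\mathbf E'=\{\{B\}\}$. Then $Q^*=\{A\}$ and (C2) fails.
3. Let $\mathbf E'=\{\{A,C\},\{B,D\}\}$ and $\mathbf E=\mathbf E'\cup\{\{A,B\},\{C,D\}\}$. Then $Q^*=\emptyset$ and (C3) fails. Whatever the framework, one argument cannot discard exactly these two extensions and leave the other two as the only ones.

**Example 4** The candidate $\mathbf E=\{\{A\},\{B\}\}$, $\mathbf E'=\{\{Z,A,C\},\{Z,A,D\}\}$ satisfies (C1)–(C3). To realize it, take $A\leftrightarrow B$, $C\leftrightarrow D$ and a self-attacking argument $F$ that attacks $C$ and $D$. Put $Z^+=\{B,F\}$ and $Z^-=\emptyset$. This change is both expansive and altering. So an expansive change, as originally defined, need not satisfy Monotony. This corrects one item of Proposition 3 of Cayrol et al. (2010).

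### 4.3 Addition of Several Arguments under the Preferred Semantics

We now allow a set of new arguments, which may also attack each other.

**Definition 7 ($k$-realizability)** *A pair $(\mathbf E,\mathbf E')$ of non-empty families is $k$-realizable if there are a framework $\mathcal G'$ and a non-empty set $\mathbf Z$ of at most $k$ of its arguments, none of them self-attacking, such that $\mathbf E$ and $\mathbf E'$ are the sets of preferred extensions of $\mathcal G=\mathcal G'-\mathbf Z$ and of $\mathcal G'$.*

Unless $\mathrm P=\mathrm{NP}$, the efficient test of Proposition 6 has no counterpart even for two arguments.

**Proposition 7** *Let the families be listed explicitly.*

1. *$1$-realizability is decidable in polynomial time.*
2. *For every fixed $k\ge2$, $k$-realizability is NP-complete, even when $\mathbf E'\subseteq\mathbf E$.*
3. *A pair is $k$-realizable for some $k$ iff it satisfies the following two conditions, which can be tested in polynomial time.*
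   - **(U1)** *The union of two distinct members of $\mathbf E$, or of two distinct members of $\mathbf E'$, always contains two arguments that do not occur together.*
   - **(U2)** *Every $T\in\mathbf E'$ with $T\subseteq\bigcup\mathbf E$ is included in some member of $\mathbf E$, and in every $S\in\mathbf E$ such that any two elements of $S\cup T$ occur together.*

The proof of item 2 builds pairs for which the least possible number of new arguments is the chromatic number of a hypergraph.

**Example 3 (continued)** The third candidate comes from a graph with one edge. It is therefore $2$-realizable, although it is not $1$-realizable.

### 4.4 Synthesis of the Results

We return to the addition of one argument to a given framework. In the tables, $p=|\mathbf H|+|\mathbf W|+|\mathbf L|$, by Proposition 4.

**Proposition 8** *Every condition in Tables 1 and 2 is necessary and sufficient for the corresponding property.*

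| Property | Grounded semantics | Preferred semantics | Complexity (preferred) |
|---|---|---|---|
| Decisive | $\mathcal E=\emptyset$ and $Z^-=\emptyset$ | ($n\ge2$ or $\mathbf E=\{\emptyset\}$), $p=1$ and $\mathbf L\ne\{\emptyset\}$ | DP, if an old argument is unattacked in $\mathcal G'$ |
| Restrictive | never | $n>p\ge2$ | $\mathrm{PP}^{\mathrm{NP}}$ |
| Questioning | never | $p>n$ | $\mathrm{PP}^{\mathrm{NP}}$ |
| Destructive | $\mathcal E\ne\emptyset$, $\mathcal C=\emptyset$ and $Z^-\ne\emptyset$ | $\mathbf E\ne\{\emptyset\}$, $\mathbf H=\mathbf W=\emptyset$, and all cores are empty | DP |
| Expansive | $\mathcal E\ne\emptyset$, $Z$ does not attack $\mathcal E$, and $\mathcal E$ defends $Z$ | $\mathbf E\ne\{\emptyset\}$, $\mathbf H=\mathbf L=\emptyset$, $n=p$, and each member of $\mathbf W$ includes a member of $\mathbf E$ | $\mathrm C_=\mathrm P^{\mathrm{NP}}$ |
| Conservative | $\mathcal C$ attacks $Z$, or ($Z$ does not attack $\mathcal E$ and $\mathcal E$ does not defend $Z$) | $\mathbf D=\mathbf W=\emptyset$ | $\Pi_2^p$ |
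| Altering | $Z$ attacks $\mathcal E$, $\mathcal C$ does not attack $Z$, and ($\mathcal C\ne\emptyset$ or $Z^-=\emptyset$) | $\mathbf D\ne\emptyset$, $n=p$ and $\mathbf L\ne\{\emptyset\}$ | $\Sigma_2^p\wedge\mathrm C_=\mathrm P^{\mathrm{NP}}$ |

Table 1: Exact conditions for the structural properties

| Property | Grounded semantics | Preferred semantics | Complexity (preferred) |
|---|---|---|---|
| Monotony | $Z$ does not attack $\mathcal E$, or $\mathcal C$ attacks $Z$ | $\mathbf D=\emptyset$ | $\Pi_2^p$ |
| Priority to Recency | $\mathcal C$ defends $Z$ | $\mathbf H=\emptyset$, and every core is included in a member of $\mathbf W$ | $\Pi_2^p$ |
| Partial Monotony for $x$ | $x\notin\mathcal E\setminus\mathcal C$, or $\mathcal C$ attacks $Z$, or ($\mathcal C$ defends $Z$ and $x\in\mathcal E_0$) | $x\notin\bigcup\mathbf D$, or $x$ lies in a core or in a member of $\mathbf H\cup\mathbf W$ | coDP |
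| Credulous Monotony | as for Monotony | every $x\in\bigcup\mathbf D$ lies in a core or in a member of $\mathbf H\cup\mathbf W$ | $\Theta_2^p$ |
| Skeptical Monotony | as for Monotony | every member of $\mathbf W\cup\mathbf L$ includes $\bigcap\mathbf E$ | $\Theta_3^p$ |

Table 2: Exact conditions for the status-based properties

The grounded conditions can be tested in polynomial time. The preferred conditions quantify over extensions, and some of them count extensions. The next result shows that their cost is inherent in the properties.

**Proposition 9** *Let the input be $\mathcal G$, $Z^+$ and $Z^-$, together with $x$ for Partial Monotony. Under the preferred semantics, each property other than decisiveness is complete for the class shown in Tables 1 and 2. Decisiveness is decidable with four parallel NP queries, and it is DP-complete on inputs where some old argument is unattacked in $\mathcal G'$.*

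## 5. Discussion and Future Works

The closest work is that of Cayrol et al. (2010) and its continuations. The grounded entries for decisive, restrictive, questioning and destructive changes restate their results. Bisquert et al. (2013) and Dupin de Saint-Cyr et al. (2016) refine the typology and give further conditions for the addition and removal of an argument. Baumann and Ulbricht (2021) generalize results of this kind and compare them across semantics. To our knowledge, none of these works determines all the possible outcomes or gives the classification of Proposition 9.

Propositions 3 and 4 are elementary. They are in the spirit of division-based and incremental computation (Liao, Jin, & Koons, 2011; Alfano, Greco, & Parisi, 2017) and of decomposability (Baroni et al., 2014). The framework $\mathcal G-Z^+$ is a reduct in the sense of Baumann, Brewka, and Ulbricht (2020).

A second line of work concerns realizability. The auxiliary arguments of our Lemma 2 adapt the defense-formula construction of Dunne et al. (2015). Dunne, Spanring, Linsbichler, and Woltran (2016) study pairs of extension sets obtained from one framework under two semantics. Giacomin, Linsbichler, and Woltran (2016) realize prescribed dependencies between designated input and output arguments. Our problem differs in two respects: whole extensions are prescribed for two frameworks, and the difference between them must be caused by a single argument, which the old arguments may attack. The set $Q^*$ and condition (C3) express the resulting constraint.

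Enforcement (Baumann & Brewka, 2010) and extension removal (Baumann & Brewka, 2019) ask how to modify a given framework so that certain sets become, or cease to be, extensions. The changes of Definition 7 are normal expansions in the terminology of the former paper. Here only the extensions of the initial framework are given. A negative answer therefore applies to every framework with these extensions, while a positive answer applies to at least one.

On the side of complexity, our reductions start from the translation of formulas into frameworks due to Dimopoulos and Torres (1996) and Dunne and Bench-Capon (2002). The entry for Priority to Recency is essentially the latter authors' theorem on skeptical acceptance. Uniqueness of extensions was studied by Dvořák (2017). Counting them was studied by Baroni, Dunne, and Giacomin (2010) and by Fichte, Hecher, and Meier (2019), who give the $\#\cdot\mathrm{coNP}$ upper bound for preferred extensions.

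Three questions remain open here.

1. What is the exact complexity of decisiveness without the restriction in Proposition 9?
2. The frameworks built for Proposition 6 may be exponentially larger than the candidate. When does polynomial size suffice?
3. Which outcomes are possible under other semantics, and which sequences of extension sets arise from repeated additions?

## Appendix A. Proofs

### Proofs Related to Section 4.1 (Under the Grounded Semantics)

**Proof of Proposition 3:** Let $\mathcal F'$ and $\mathcal F_0$ be the characteristic functions of $\mathcal G'$ and $\mathcal G-Z^+$. For $X\subseteq\mathbf A$, the set $\mathcal F(X)\setminus Z^+$ is included in both $\mathcal F(X)$ and $\mathcal F'(X)$. Iterating from $\emptyset$ gives $\mathcal C\subseteq\mathcal E\cap\mathcal E'$. A conflict-free set cannot both attack and defend $Z$, so exactly one case occurs.

*Case 1.* Both $\mathcal E$ and $\mathcal E'$ attack $Z$, and so $Z\notin\mathcal E'$. Every conflict-free $X\subseteq\mathbf A$ that attacks $Z$ satisfies $\mathcal F'(X)=\mathcal F(X)$. Thus $\mathcal E$ is a fixed point of $\mathcal F'$, and $\mathcal E'$ is a fixed point of $\mathcal F$. By minimality they are equal.

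*Case 2.* Here $Z\in\mathcal E'$, so $\mathcal E'$ misses $Z^+$. For $X\subseteq\mathbf A\setminus Z^+$ and $y\in\mathbf A\setminus Z^+$, we have
$$y\in\mathcal F'(X\cup\{Z\})\iff y\in\mathcal F_0(X).$$
Hence $\mathcal E'\setminus\{Z\}$ is a fixed point of $\mathcal F_0$, and $\mathcal E_0\cup\{Z\}\subseteq\mathcal E'$. It follows that $\mathcal F'(\mathcal E_0\cup\{Z\})$ is included in $\mathcal E'$ and misses $Z^+$. By the equivalence, it is included in $\mathcal E_0\cup\{Z\}$. Proposition 1.3 gives $\mathcal E'\subseteq\mathcal E_0\cup\{Z\}$.

*Case 3.* In $\mathcal G'$, the set $\mathcal C$ defends neither $Z$ nor any element of $Z^+$. Thus $\mathcal F'(\mathcal C)=\mathcal F(\mathcal C)\setminus Z^+=\mathcal C$, and $\mathcal E'\subseteq\mathcal C$. □

**Proof of Corollary 1:** Necessity follows from Proposition 3. For sufficiency, let $\mathcal G$ consist of $\mathcal E\cup(\mathcal E'\setminus\{Z\})$ and a fresh argument $g$. The only attacks go from $g$ to itself and to the elements of $\mathcal E'\setminus(\mathcal E\cup\{Z\})$. Its grounded extension is $\mathcal E$. Let $Z$ attack all of $\mathcal E\setminus\mathcal E'$. If $Z\in\mathcal E'$, let $Z$ also attack $g$. Otherwise let $g$ attack $Z$. In both cases the new grounded extension is $\mathcal E'$. □

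### Proofs Related to Section 4.2 (Under the Preferred Semantics)

The first lemma sharpens Proposition 15 and Lemma 2 of Cayrol et al. (2010).

**Lemma 1** *Let $X\subseteq\mathbf A$.*

1. *$X$ is admissible in $\mathcal G'$ iff it is admissible in $\mathcal G$ and it meets $Z^-$ or misses $Z^+$.*
2. *$X\cup\{Z\}$ is admissible in $\mathcal G'$ iff $X$ is admissible in $\mathcal G-Z^+$ and attacks every element of $Z^-\setminus Z^+$.*

**Proof of Lemma 1:** Item 1 holds because $Z$ is the only possible new attacker of $X$.

For item 2, suppose that $X\cup\{Z\}$ is admissible. Then $X$ misses $Z^+$, and every attacker of $X\cup\{Z\}$ outside $Z^+$ must be attacked by $X$. This gives both conditions.

Conversely, under these conditions $X$ misses $Z^+$. It also misses $Z^-\setminus Z^+$, because it is conflict-free and attacks all of that set. So $X\cup\{Z\}$ is conflict-free. Its attackers in $Z^+$ are attacked by $Z$, and its other attackers by $X$. □

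**Proof of Proposition 4:** Let $X\subseteq\mathbf A$ attack $Z$. Every conflict-free superset of $X$ omits $Z$ and attacks $Z$. By Lemma 1.1, $X$ has the same admissible supersets in $\mathcal G$ and $\mathcal G'$. Hence $X\in\mathbf E$ iff $X\in\mathbf E'$, which identifies $\mathbf H$.

The requirement of attacking all of $Z^-\setminus Z^+$ passes to supersets. By Lemma 1.2, the maximal admissible sets of $\mathcal G'$ that contain $Z$ are therefore the members of $\mathbf W$.

Every core is admissible in $\mathcal G'$, by Lemma 1.1. Let $T\in\mathbf E'$ neither contain nor attack $Z$. Then $T$ misses $Z^+$ and is admissible in $\mathcal G$. So $T$ is included in some $S\in\mathbf E$, and hence in the core of $S$. By maximality, $T$ equals this core, is included in no member of $\mathbf H\cup\mathbf W$, and is strictly included in no core. Thus $T\in\mathbf L$.

Conversely, any $X\in\mathbf L$ is included in some $T\in\mathbf E'$. This $T$ is not in $\mathbf H\cup\mathbf W$, so it is in $\mathbf L$. Therefore $X=T$. □

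The second lemma reduces realizability to the choice of the attacks among the new arguments and the arguments of the extensions.

Let $\mathbf E$ and $\mathbf E'$ be non-empty families. Let $\mathbf Z$ be a non-empty set that misses $\bigcup\mathbf E$, and put $V=\bigcup(\mathbf E\cup\mathbf E')\setminus\mathbf Z$. A framework $\mathcal K$ on $V\cup\mathbf Z$ without self-attacks *fits* if the following conditions hold.

- **(R1)** The members of $\mathbf E$ are admissible in $\mathcal K-\mathbf Z$, and those of $\mathbf E'$ are admissible in $\mathcal K$.
- **(R2)** No union of two distinct members of $\mathbf E$, or of two distinct members of $\mathbf E'$, is conflict-free in $\mathcal K$.
- **(R3)** Let $X=S\cup T$ with $S\in\mathbf E\cup\{\emptyset\}$ and $T\in\mathbf E'\cup\{\emptyset\}$. If $X$ is an admissible set of $\mathcal K-\mathbf Z$, it is included in a member of $\mathbf E$. If it is an admissible set of $\mathcal K$, it is included in a member of $\mathbf E'$.

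**Lemma 2** *$\mathcal K$ fits iff it is the restriction to $V\cup\mathbf Z$ of a framework $\mathcal G'$ such that $\mathbf E$ and $\mathbf E'$ are the sets of preferred extensions of $\mathcal G=\mathcal G'-\mathbf Z$ and of $\mathcal G'$. In that case $\mathcal G'$ can be chosen without self-attacks, and with every element of $\mathbf Z$ attacked by an argument of $\mathcal G$.*

**Proof of Lemma 2:** Suppose that $\mathcal G'$ exists. An admissible set stays admissible in every restriction that contains it, which gives (R1). Proposition 1.2 gives (R2).

For (R3), note that all arguments outside $V\cup\mathbf Z$ belong to both $\mathcal G$ and $\mathcal G'$. So $S$ and $T$ each attack all their attackers outside $V\cup\mathbf Z$. Consequently $S\cup T$ is admissible in $\mathcal G$ if it is admissible in $\mathcal K-\mathbf Z$, and it is admissible in $\mathcal G'$ if it is admissible in $\mathcal K$. Proposition 1.1 gives (R3).

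Now suppose that $\mathcal K$ fits. Consider each $x\in V\cup\mathbf Z$ and each $Y\subseteq V\cup\mathbf Z$ that meets every member of $\mathbf E\cup\mathbf E'$ containing $x$. Add a fresh argument $g_{x,Y}$, called a *guard* of $x$. It attacks itself and $x$, and it is attacked by the elements of $Y$. Let $\mathcal G'$ be the resulting framework. All guards belong to $\mathcal G$, and every $x$ has the guard $g_{x,V\cup\mathbf Z}$. For $X\subseteq V\cup\mathbf Z$, we claim:

> (∗) $X$ attacks all the guards of its elements iff $X$ is a union of members of $\mathbf E\cup\mathbf E'$, the empty union being allowed.

If $X$ is such a union and $x\in X$, then $X$ includes a member containing $x$. That member meets $Y$ for every guard $g_{x,Y}$. If $X$ is not such a union, then some $x\in X$ lies in no member included in $X$. The set $Y=(V\cup\mathbf Z)\setminus X$ then defines a guard of $x$ that $X$ does not attack. This proves (∗).

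No admissible set contains a guard. By (∗), the admissible sets of $\mathcal G'$ are the unions of members that are admissible in $\mathcal K$. Likewise, the admissible sets of $\mathcal G$ are the unions of members that are admissible in $\mathcal K-\mathbf Z$. By (R2), such a union uses at most one member of each family, so (R3) applies to it.

Thus every admissible set of $\mathcal G'$ is included in a member of $\mathbf E'$. These members are admissible by (R1), and pairwise incomparable by (R1) and (R2). So they are exactly the preferred extensions of $\mathcal G'$. The same reasoning applies to $\mathcal G$ and $\mathbf E$.

To remove the self-attacks, replace each guard $g_{x,Y}$ by a directed cycle of length three. Each vertex of the cycle attacks $x$ and is attacked by all of $Y$. Every attacker of the predecessor of such a vertex is in conflict with that vertex. Hence no vertex of the cycle lies in an admissible set, and the admissible sets of both frameworks are unchanged. □

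**Proof of Proposition 5:** *Necessity.* Arguments that occur together do not attack each other, and $Q$ is the set of elements of $V$ in conflict with $Z$. So every $Q$-compatible set is conflict-free in $\mathcal G'$. Proposition 1 then gives (I1). It also shows that a subset of $V\cup\{Z\}$ is $Q$-absorbed by $\mathbf E$ if it is admissible in $\mathcal G$, and by $\mathbf E'$ if it is admissible in $\mathcal G'$. Lemma 1.1 now gives (I2), (I3) and (I4).

If $Z\in T\in\mathbf E'$, then $T$ misses $Q$ because it is conflict-free. Each $y\in N\setminus P$ is attacked by $T$ but not by $Z$. So it is attacked by an element of $T\setminus\{Z\}$, which cannot occur together with $y$. This gives (I5).

*Sufficiency.* Define $\mathcal K$ on $V\cup\{Z\}$ as follows. Two elements of $V$ attack each other iff they do not occur together. The argument $Z$ attacks the elements of $P$ and is attacked by those of $N$. The conflict-free sets of $\mathcal K$ are exactly the $Q$-compatible sets. By Lemma 2, it suffices to show that $\mathcal K$ fits, with $\mathbf Z=\{Z\}$.

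Condition (R2) is (I1). For (R1), each member of $\mathbf E$ is conflict-free in the symmetric framework $\mathcal K-\{Z\}$, and so is admissible there. Let $T\in\mathbf E'$. It is conflict-free, using (I5) when $Z\in T$. It answers attacks inside $V$ by symmetry, and an attack from $Z$ by (I4). If $Z\in T$, an attacker $y$ of $Z$ is attacked by $Z$ when $y\in P$, and by $T\setminus\{Z\}$ otherwise, by (I5). So $T$ is admissible in $\mathcal K$.

For (R3), the empty set is included in a member of each family. Three cases remain.

- $X=S\in\mathbf E$. The first requirement is trivial. If $S$ is admissible in $\mathcal K$, then it meets $N$ or misses $P$, and (I3) applies.
- $X=T\in\mathbf E'$. The second requirement is trivial. If $T$ is an admissible set of $\mathcal K-\{Z\}$, then $Z\notin T$, and (I2) applies.
- $X=S\cup T$ with $S\in\mathbf E$ and $T\in\mathbf E'$. If $X$ is an admissible set of $\mathcal K-\{Z\}$, then (I2) gives $X=S$. Suppose that $X$ is admissible in $\mathcal K$. If $S$ meets $N$ or misses $P$, then (I3) gives $X=T$. Otherwise $Z$ attacks $S$ and $S$ does not attack $Z$, so $T$ must meet $N$. Then $Z\notin T$ by (I5), and $T\subseteq S$ by (I2). This contradicts the fact that $S$ misses $N$. □

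**Proof of Proposition 6:** *Necessity.* Take an addition with the given outcome, and put $P=Z^+\cap V$, $N=Z^-\cap V$ and $Q=P\cup N$.

By Proposition 4, a member of $\mathbf E\cup\mathbf E'$ that meets $N$ belongs to both families. So $\Delta$ misses $N$. Every $T\in\mathbf E'$ with $T\subseteq\Delta$ therefore misses $N$, and by (I4) it also misses $P$. Hence $Q\subseteq Q^*$.

It follows that $Q^*$-compatible sets are $Q$-compatible, and thus that $Q$-absorbed sets are $Q^*$-absorbed. So (I1) gives (C1), and (I2) gives (C2). A set that misses $Q^*$ misses $P$, so (I3) gives (C3).

*Sufficiency.* Apply Proposition 5 with
$$P=Q^*,\qquad N=V\setminus\Delta.$$
Since $N\subseteq P$, we have $Q=Q^*$. So (I1) and (I2) are (C1) and (C2). We check the other three conditions.

- (I5). If $Z\in T\in\mathbf E'$, then $T\notin\mathbf E$. Hence $T\subseteq\Delta$, and $T$ misses $Q^*$. The set $N\setminus P$ is empty.
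- (I4). If $T\in\mathbf E'$ meets $Q^*$, then $T\not\subseteq\Delta$. By the previous item $Z\notin T$. So $T$ meets $V\setminus\Delta=N$.
- (I3). If $S\in\mathbf E$ misses $P$, use (C3). If $S$ meets $N$, then $S\not\subseteq\Delta$, so $S\in\mathbf E'$. By (C1), no other member of $\mathbf E'$ has a $Q^*$-compatible union with $S$. So $S$ is $Q^*$-absorbed by $\mathbf E'$.

The framework comes from Lemma 2 and can be taken without self-attacks. Finally, $\Delta$ and $Q^*$ are computed directly, and each condition inspects only pairs of members and pairs of arguments. □

### Proofs Related to Section 4.3 (Several Arguments)

**Proof of Proposition 7:** *Item 1.* Apply Proposition 6 with $Z$ equal to each element of $\bigcup\mathbf E'\setminus\bigcup\mathbf E$ in turn, and then with a fresh $Z$.

*Item 2.* For membership in NP, guess $\mathbf Z$ and $\mathcal K$, and check (R1)–(R3) in polynomial time. This is correct by Lemma 2.

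For hardness, consider hypergraphs with at least one edge, all of whose edges have at least two vertices. A $k$-colouring assigns one of $k$ colours to each vertex so that no edge is monochromatic. Call a hypergraph *separated* if the union of any two distinct edges contains two vertices that lie in no common edge.

We first check that $k$-colourability of separated hypergraphs is NP-hard. For $k\ge3$, $k$-colourability of triangle-free graphs is NP-complete (Maffray & Preissmann, 1996), and these graphs are separated. For $k=2$, start from hypergraph $2$-colourability, which is NP-complete (Lovász, 1973). For each edge $e$ and each $v\in e$, add a vertex $(e,v)$ and the edge $\{v,(e,v)\}$. Then replace $e$ by $\{(e,v):v\in e\}$. In a $2$-colouring, $(e,v)$ has the colour opposite to that of $v$, so the new hypergraph is $2$-colourable iff the original one is. The new edges are pairwise incomparable, and any set of at least two vertices that pairwise share an edge is included in one edge. So the new hypergraph is separated.

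Given a separated hypergraph, introduce two arguments $v^0,v^1$ for each vertex $v$. Put
$$S_v=\{v^0,v^1\},\qquad T_e^i=\{v^i:v\in e\}\quad(e\text{ an edge},\ i\in\{0,1\}).$$
Let $\mathbf E'$ consist of the sets $T_e^i$, and let $\mathbf E$ consist of these sets and the sets $S_v$. We show that $(\mathbf E,\mathbf E')$ is $k$-realizable iff the hypergraph is $k$-colourable.

Suppose that the pair is $k$-realizable. Each $S_v$ is admissible in $\mathcal G$. It is not admissible in $\mathcal G'$, since no member of $\mathbf E'$ includes it. So some new argument $c(v)\in\mathbf Z$ attacks $S_v$ and is not attacked by $S_v$. Assume that $c$ has a constant value $Z$ on an edge $e$. Then $Z$ attacks $T_e^0$ or $T_e^1$. Both sets are included in $\bigcup_{v\in e}S_v$, which does not attack $Z$. This contradicts their admissibility in $\mathcal G'$. So $c$ is a $k$-colouring.

Conversely, let $c$ be a colouring with values in $\{1,\dots,k\}$, and put $\mathbf Z=\{Z_1,\dots,Z_k\}$. Define $\mathcal K$ by the following attacks:

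- two elements of $V$ attack each other iff they do not occur together;
- each $Z_j$ attacks all of $V$;
- $v^0$ and $v^1$ attack $Z_j$ iff $c(v)\ne j$.

For $v\ne w$, the arguments $v^0$ and $w^1$ do not occur together. This gives (R2) for all pairs of members except those of the form $T_e^i,T_f^i$. For those pairs, (R2) follows from separation.

The members of $\mathbf E$ are admissible in $\mathcal K-\mathbf Z$ by symmetry. Since no edge is monochromatic, each $T_e^i$ attacks every $Z_j$, and so is admissible in $\mathcal K$. This is (R1).

Since $\mathbf E'\subseteq\mathbf E$, condition (R2) shows that a conflict-free set of the form considered in (R3) is empty or belongs to $\mathbf E$. The set $S_v$ is not admissible in $\mathcal K$, because it does not attack $Z_{c(v)}$. So (R3) holds, and Lemma 2 applies.

*Item 3.* Necessity follows from Proposition 1, since any $T\in\mathbf E'$ with $T\subseteq\bigcup\mathbf E$ consists of old arguments and is admissible in $\mathcal G$.

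For sufficiency, put $U=\bigcup(\mathbf E\cup\mathbf E')$, and let two elements of $U$ attack each other iff they do not occur together. Consider each $x\in U$ and each $Y\subseteq U$ that meets every member of $\mathbf E'$ containing $x$. Add an argument that attacks $x$ and is attacked by the elements of $Y$. Add also one isolated argument. Call the result $\mathcal K$, and let $\mathbf Z$ be the set of its arguments outside $\bigcup\mathbf E$.

As in (∗), a subset of $U$ attacks all its attackers outside $U$ iff it is a union of members of $\mathbf E'$. Together with symmetry, this gives (R1). Condition (R2) is (U1). A subset of $U$ that is admissible in $\mathcal K$ is then empty or a member of $\mathbf E'$, which gives the second part of (R3). The first part follows from (U2). Lemma 2 completes the proof. □

### Proofs Related to Section 4.4 (Synthesis)

**Proof of Proposition 8:** *Grounded semantics.* We have $\mathcal C=\mathcal E$ iff $Z$ does not attack $\mathcal E$. Indeed, $\mathcal C$ misses $Z^+$, and if $\mathcal E$ misses $Z^+$ then the iterations defining the two sets agree. Proposition 3 now gives the following facts.

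- $Z\in\mathcal E'$ exactly in case 2.
- In cases 2 and 3, $\mathcal E'$ includes $\mathcal C$ and misses $Z^+$. So in these cases $\mathcal E\subseteq\mathcal E'$ iff $Z$ does not attack $\mathcal E$.
- $\mathcal E'=\mathcal E$ exactly in case 1, and in case 3 with $\mathcal C=\mathcal E$.
- $\mathcal E\subsetneq\mathcal E'$ exactly in case 2 with $\mathcal C=\mathcal E$.
- $\mathcal E'=\emptyset$ iff $\mathcal C=\emptyset$ and $Z^-\ne\emptyset$.

Since $n=p=1$, these facts give all the entries except Partial Monotony, which is read directly from the three cases.

*Preferred semantics.* A member of $\mathbf E\setminus\mathbf D$ is admissible in $\mathcal G'$ by Lemma 1.1, and so is included in a new extension. Suppose that $S\in\mathbf D$ and $S\subseteq T\in\mathbf E'$. Then $Z\notin T$, so $T$ is admissible in $\mathcal G$, and $T=S$. This contradicts Lemma 1.1. Hence $\mathbf D$ is exactly the set of old extensions included in no new one. This gives the entry for Monotony.

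By Proposition 4, $\mathbf E'=\{\emptyset\}$ iff $\mathbf L=\{\emptyset\}$, and this holds iff $\mathbf H=\mathbf W=\emptyset$ and all cores are empty. This gives the altering, decisive and destructive entries.

A conservative change has $\mathbf D=\mathbf W=\emptyset$. Conversely, suppose that $\mathbf D=\mathbf W=\emptyset$. Every member of $\mathbf E\setminus\mathbf H$ is then its own core, so $\mathbf L=\mathbf E\setminus\mathbf H$ and $\mathbf E'=\mathbf E$.

A new extension that omits $Z$ is admissible in $\mathcal G$, and so cannot strictly include an old extension. This gives the expansive entry. The remaining entries follow by substituting $\mathbf E'=\mathbf H\cup\mathbf W\cup\mathbf L$ in the definitions, since $\mathbf H\subseteq\mathbf E$ and every core and every member of $\mathbf E\setminus\mathbf D$ is included in a new extension. □

**Proof of Proposition 9:**

**Upper bounds.** Admissibility is decidable in polynomial time, and being a preferred extension is in coNP. So credulous acceptance is in NP, skeptical acceptance is in $\Pi_2^p$, and $n,p\in\#\mathrm P^{\mathrm{NP}}$. This gives the bounds for Priority to Recency, for Partial, Credulous and Skeptical Monotony, and for questioning changes.

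The condition $\mathbf D=\emptyset$ is in $\Pi_2^p$. The condition $\mathbf W=\emptyset$ says that $Z$ is not credulously accepted, and is in coNP. This covers Monotony and conservative changes.

Having a non-empty preferred extension is in NP. Having at least two is also in NP, since it means that the union of some two admissible sets is not conflict-free. This covers destructive and altering changes, and gives the four queries for decisive changes. If an old argument is unattacked in $\mathcal G'$, neither framework has an empty extension. Decisiveness then means that $n\ge2$ holds and $p\ge2$ fails, which is in DP.

For restrictive changes, compare $p$ with the $\#\mathrm P^{\mathrm{NP}}$ function that equals $n$ if $p\ge2$ and $0$ otherwise.

Finally, $T\in\mathbf E'$ strictly includes an old extension iff the largest $\mathcal G$-admissible subset of $T\setminus\{Z\}$ is preferred in $\mathcal G$ and differs from $T$. Let $q$ be the number of $T\in\mathbf E'$ that fail this test, plus $1$ if $\mathbf E=\{\emptyset\}$. Then $q\in\#\mathrm P^{\mathrm{NP}}$, and the change is expansive iff $n^2+p^2+q=2np$.

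**Frameworks for formulas.** Let $\varphi(\bar x,\bar y)$ be a CNF formula. Let $s(\varphi)$ be its number of models, and let $u(\varphi)$ be the number of assignments to $\bar x$ that extend to no model. Deciding $u(\varphi)=0$ is $\Pi_2^p$-complete.

The arguments of the framework $\mathcal M_\varphi$ are the literals, the clauses, and two arguments $t_\varphi$ and $\bar t_\varphi$. Its attacks are as follows:

- opposite literals attack each other, and each literal attacks the clauses containing it;
- each clause attacks itself and $t_\varphi$;
- $t_\varphi$ attacks $\bar t_\varphi$, which attacks itself and all the $\bar y$-literals.

Its admissible sets are the consistent sets of $\bar x$-literals, and the sets formed by $t_\varphi$ and a consistent set of literals that meets every clause. So its preferred extensions are the $s(\varphi)$ models, each with $t_\varphi$ added, and the $u(\varphi)$ assignments to $\bar x$ that extend to no model. In particular, $t_\varphi$ is credulously accepted iff $s(\varphi)>0$, and skeptically accepted iff $u(\varphi)=0$. If $\bar x$ is empty, there is a non-empty extension iff $\varphi$ is satisfiable.

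Define $\varphi^*$ by adding a fresh variable $z$ to every clause, and adding the clause $\neg z\vee v$ for every original variable $v$. Put all its variables in $\bar y$. Then $\mathcal M_{\varphi^*}$ has exactly $s(\varphi)+1$ preferred extensions.

Below, the parts of a framework are always disjoint copies.

**Priority to Recency, Monotony and conservative changes.** For Priority to Recency, take $\mathcal G'=\mathcal M_\varphi$ and $Z=t_\varphi$.

For the other two, let $\mathcal G$ consist of $\mathcal M_\varphi$, an isolated argument $d$ and a self-attacking argument $g$. Put $Z^+=\{d\}$ and $Z^-=\{t_\varphi,g\}$. No admissible set attacks $g$, so $\mathbf W=\emptyset$. The family $\mathbf D$ consists of the old extensions without $t_\varphi$. Both properties therefore hold iff $u(\varphi)=0$.

**Destructive and decisive changes.** Take $\varphi$ and $\psi$ with $\bar x$ empty. Let $\mathcal G$ consist of $\mathcal M_\varphi$, $\mathcal M_\psi$ and a self-attacking argument $g$. Let $g$ attack $Z$, and let $Z$ attack all of $\mathcal M_\varphi$. The new extensions are those of $\mathcal M_\psi$. So the change is destructive iff $\varphi$ is satisfiable and $\psi$ is not.

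Next let $\mathcal G$ consist of $\mathcal M_{\varphi^*}$, $\mathcal M_{\psi^*}$ and an isolated argument. Let an unattacked $Z$ attack all of $\mathcal M_{\varphi^*}$. Then $n=(s(\varphi)+1)(s(\psi)+1)$ and $p=s(\psi)+1$. The change is decisive iff $\varphi$ is satisfiable and $\psi$ is not.

**Partial, Credulous and Skeptical Monotony.** By the usual census argument, every problem in $\Theta_{k+1}^p$ reduces to a conjunction of implications $\alpha_j\Rightarrow\beta_j$ between $\Sigma_k^p$ statements. Indeed, suppose that the machine asks $m$ parallel queries. For $0\le j\le m$, let $\alpha_j$ say that there are $j$ true queries such that the machine rejects when exactly these are answered positively. Let $\beta_j$ say that at least $j+1$ queries are true. The $j$-th implication fails iff exactly $j$ queries are true and the machine rejects. By contraposition, we may also use implications between $\Pi_k^p$ statements.

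Given sets of arguments $Y_1,\dots,Y_l$, an *output* for them is a fresh argument $a$ that attacks nothing. It is attacked by $l$ fresh self-attacking arguments, the $i$-th of which is attacked by the elements of $Y_i$. The only effect on the preferred extensions is that $a$ joins those that meet every $Y_i$.

For Credulous Monotony, let $\mathcal G$ consist of frameworks $\mathcal M_{\varphi_j}$ and $\mathcal M_{\psi_j}$, a pair $b\leftrightarrow c$, an unattacked argument $d$, and for each $j$ an output $a_j$ for the sets
$$\{c\},\qquad\{t_{\varphi_j}\},\qquad\{d,t_{\psi_j}\}.$$
Put $Z^-=\{b\}$ and $Z^+=\{d\}$. The part on $b,c,d,Z$ has the extensions $\{b,d\},\{c,d\}$ before the change and $\{b,d\},\{c,Z\}$ after it. So only the outputs can lose credulous acceptance. The output $a_j$ is credulously accepted before the change iff $\varphi_j$ is satisfiable, and after it iff $\varphi_j$ and $\psi_j$ both are. The property thus expresses
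$$\bigwedge_j\big(s(\varphi_j)>0\Rightarrow s(\psi_j)>0\big),$$
which is $\Theta_2^p$-hard. With a single index, Partial Monotony for the output is coDP-hard.

For Skeptical Monotony, omit $d$, and let $a_j$ be an output for $\{t_{\varphi_j}\}$ and $\{b,c,t_{\psi_j}\}$. Put $Z^+=Z^-=\{b,c\}$. The part on $b,c,Z$ has the extensions $\{b\},\{c\}$ before the change and $\{b\},\{c\},\{Z\}$ after it. Only the outputs can lose skeptical acceptance. The output $a_j$ is skeptically accepted before the change iff $u(\varphi_j)=0$, and after it iff $u(\varphi_j)=u(\psi_j)=0$. The property thus expresses
$$\bigwedge_j\big(u(\varphi_j)=0\Rightarrow u(\psi_j)=0\big),$$
which is $\Theta_3^p$-hard.

**Restrictive, questioning, expansive and altering changes.** Let $f,g\in\#\mathrm P^{\mathrm{NP}}$, and let $w$ be an input. We use Toda's equality $\#\mathrm P^{\mathrm{NP}}=\#\cdot\mathrm{coNP}$ (see Hemaspaandra & Vollmer, 1995). It says that each such function counts the strings of some polynomial length that satisfy a coNP predicate. By the Cook–Levin construction, we can therefore compute CNF formulas $\varphi$ and $\psi$ with $u(\varphi)=f(w)$ and $u(\psi)=g(w)$.

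To form the *sum* of several frameworks, add an isolated argument to each, and then add mutual attacks between any two arguments of different summands. The admissible sets of the sum are those of the individual enlarged summands, whose preferred extensions are non-empty. So the numbers of preferred extensions add up.

Let $\mathcal M_1$ be the sum of $\mathcal M_\varphi$ and $\mathcal M_{\psi^*}$. Let $\mathcal M_2$ be the sum of $\mathcal M_\psi$, $\mathcal M_{\varphi^*}$ and a one-argument framework. Their numbers $m_1,m_2$ of preferred extensions satisfy
$$m_1+1-m_2=f(w)-g(w),\qquad m_2\ge2.$$

Take a further formula $\chi$, and write $s=s(\chi)$, $u=u(\chi)$ and $t=t_\chi$. Let $\mathcal G$ consist of $\mathcal M_\chi$, $\mathcal M_1$, $\mathcal M_2$ and five arguments $c_1,c_2,r,h_1,h_2$. Let $B_1$ consist of $c_1$, $r$ and the arguments of $\mathcal M_1$. Let $B_2$ consist of $c_2$ and the arguments of $\mathcal M_2$. Add the following attacks:

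- every element of $B_1$ and every element of $B_2$ attack each other;
- $h_1$ and $h_2$ attack themselves and are attacked by $t$;
- $h_1$ attacks $r$, and $h_2$ attacks all the arguments of $\mathcal M_2$.

Put $Z^+=B_1\cup\{h_2\}$ and $Z^-=\{r\}$.

The admissible sets of $\mathcal G$ are the sets $X\cup Y$ with the following properties. The set $X$ is admissible in $\mathcal M_\chi$. The set $Y$ lies in one $B_i$, and its part in $\mathcal M_i$ is admissible there. If $Y$ contains $r$ or an argument of $\mathcal M_2$, then $t\in X$.

Let $X$, $S_1$ and $S_2$ range over the preferred extensions of $\mathcal M_\chi$, $\mathcal M_1$ and $\mathcal M_2$. The old extensions are then as follows.

| Old extension | Requirement | Number |
|---|---|---|
| $X\cup S_1\cup\{c_1,r\}$ | $t\in X$ | $sm_1$ |
| $X\cup S_2\cup\{c_2\}$ | $t\in X$ | $sm_2$ |
| $X\cup S_1\cup\{c_1\}$ | $t\notin X$ | $um_1$ |
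| $X\cup\{c_2\}$ | $t\notin X$ | $u$ |

The first row is $\mathbf H$ and the third is $\mathbf D$. Since $Z^-\subseteq Z^+$, the family $\mathbf W$ consists of all the $(s+u)m_2$ sets $X\cup S_2\cup\{c_2,Z\}$. Every core is included in one of these sets, so $\mathbf L=\emptyset$. Proposition 4 gives
$$n-p=u\,(m_1+1-m_2)=u\,\big(f(w)-g(w)\big).$$

First choose $\chi$ unsatisfiable with $\bar x$ empty, so that $s=0$ and $u=1$. Then $p=m_2\ge2$, and every new extension strictly includes the old extension $\{c_2\}$. The change is restrictive iff $f(w)>g(w)$, questioning iff $f(w)<g(w)$, and expansive iff $f(w)=g(w)$. This proves the three corresponding lower bounds.

For general $\chi$, we have $\mathbf D\ne\emptyset$ iff $u>0$. So the change is altering iff $u(\chi)>0$ and $f(w)=g(w)$. Since deciding $u(\chi)>0$ is $\Sigma_2^p$-complete, this proves hardness for $\Sigma_2^p\wedge\mathrm C_=\mathrm P^{\mathrm{NP}}$. □
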